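\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MRC}{\mathrm{MRC}}
\newcommand{\BRC}{\mathrm{BRC}}
\newcommand{\WRC}{\mathrm{WRC}}
\newcommand{\eps}{\varepsilon}

\title{Pareto-optimal Non-Clairvoyant Scheduling\\ on Related Machines and with Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preemptive non-clairvoyant scheduling with an untrusted prediction of the order or the sizes of the jobs. For one machine and unit weights, Benomar and Perchet proved that the best consistency of a deterministic $R$-robust algorithm for total completion time is
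\[
c(R)=R\Big(1-\Big(1-\frac{R+2}{R^2}\Big)^{\frac R{R+2}}\Big),\qquad R>2,
\]
and left parallel machines and weighted jobs open. We prove that $c(R)$ is the exact frontier on any number of machines of arbitrary speeds, for every $R>2$ and for both kinds of prediction. This lowers the robustness at consistency $1+\eps$ from $\Theta(1/\eps)$, given by time sharing, to the optimal $\eps^{-1/2}+\frac16+O(\sqrt\eps)$. For weighted jobs on one machine we find a threshold: with a predicted order, the best consistency equals $c(R)$ if and only if $R\ge4$. Near consistency $1$, this halves the best known robustness for weighted jobs. For $2<R<4$, we determine the smallest coefficient $\theta$ for which the cost on a correct order can be kept below $c(R)\OPT+\theta\sum_jw_jp_j$. Both upper bounds come from a pricing argument that pays for the excess cost at the moment it is incurred.
\end{abstract}

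\section{Introduction}

A non-clairvoyant scheduler must process $n$ jobs, all available at time $0$, and discovers the size $p_j$ of a job only by finishing it. Preemption is free, and the cost is the sum $\sum_jw_jC_j$ of the weighted completion times. On one machine, a scheduler that knew the sizes would sort the jobs by $p_j/w_j$~\cite{Smith56}. Without this knowledge the best competitive ratio is $2$, attained by Round-Robin~\cite{MPT94} and its weighted version~\cite{KC03}.

A prediction of the sizes~\cite{PSK18}, or only of the optimal order~\cite{LM22}, can reduce this ratio, but it may be wrong. An algorithm is \emph{$c$-consistent} if its cost is at most $c\cdot\OPT$ whenever the prediction is correct, and \emph{$R$-robust} if its cost is always at most $R\cdot\OPT$. The best consistency available at each robustness is the Pareto frontier of the problem.

For deterministic algorithms, one machine and unit weights, Benomar and Perchet~\cite{BP26} showed that this frontier is
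\begin{equation}\label{eq:c}
c(R)=R\Big(1-\Big(1-\frac{R+2}{R^2}\Big)^{\frac R{R+2}}\Big),\qquad R>2,
\end{equation}
in both prediction models. On this curve, consistency $1+\eps$ corresponds to $R=\eps^{-1/2}+\frac16+O(\sqrt\eps)$ \cite[Corollary~F.1]{BP26}. Their algorithm, Maximal Robust Commitment ($\MRC_R$), is greedy, and they suggested that it should extend to parallel machines and to weights. The frontier of these two problems was left open.

\subsection{Contributions}

We first remove the restriction to one machine. We allow \emph{related machines}, that is, $m$ machines with arbitrary known speeds, and unit weights. Identical machines are the case of equal speeds, and the theorem of~\cite{BP26} is the case $m=1$. Our algorithm, \emph{Banked Robust Commitment} ($\BRC_R$, Algorithm~\ref{alg:brc}), needs only a predicted order.

\begin{theorem}[Upper bound on related machines]\label{thm:mub}
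For every $R>2$, every number of machines and all speeds, $\BRC_R$ is $R$-robust and $c(R)$-consistent.
\end{theorem}

\begin{theorem}[Lower bound on related machines]\label{thm:mlb}
Fix $R>2$, the number of machines and their speeds. No deterministic $R$-robust algorithm has consistency below $c(R)$, even with predicted sizes.
\end{theorem}

The frontier therefore does not depend on the machines. We then turn to arbitrary known weights on one machine, and analyze a weighted form of the greedy rule, \emph{Weighted Robust Commitment} ($\WRC_R$, Algorithm~\ref{alg:wrc}). Let
\begin{equation}\label{eq:theta}
\theta(R)=\frac{\big(R-c(R)\big)\max\{4-R,0\}}{2(R-2)^2}.
\end{equation}

\begin{theorem}[Upper bound with weights]\label{thm:wub}
For every $R>2$, $\WRC_R$ is $R$-robust, and on a correct order its cost is at most
\[
\min\Big\{c(R)\,\OPT+\theta(R)\sum_jw_jp_j,\ \ \Big(1+\frac1{R^2-R-1}\Big)\OPT\Big\}.
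\]
In particular, it is $c(R)$-consistent for every $R\ge4$.
\end{theorem}

Unit weights are a special case, so for $R\ge4$ this is the exact weighted frontier in both prediction models. It covers all consistencies in $(1,c(4)]$, where $c(4)\approx1.076$. With a predicted order, the condition $R\ge4$ is necessary.

\begin{theorem}[Lower bound with weights]\label{thm:wlb}
Let $2<R<4$ and $0\le\theta'<\theta(R)$. There is $\eps>0$ such that every deterministic $R$-robust algorithm with a predicted order pays more than
\[
\big(c(R)+\eps\big)\OPT+\theta'\sum_jw_jp_j
\]
on some weighted instance whose predicted order is correct.
\end{theorem}

Taking $\theta'=0$ shows that, with a predicted order, weights make the frontier strictly worse exactly when $2<R<4$. The theorem also shows that the coefficient $\theta(R)$ is optimal in this range. We do not determine the best purely multiplicative consistency there. It lies in $\big(c(R),\,1+\frac1{R^2-R-1}\big]$, which is about $(1.156,\,1.2]$ for $R=3$.

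\paragraph{Organization.} Section~\ref{sec:prelim} sets up the two models and Section~\ref{sec:algo} describes the algorithms. Section~\ref{sec:overview} introduces the prices and outlines the analysis, and Section~\ref{sec:disc} lists open problems. The complete proofs are in the appendix.

\subsection{Technical overview}

\paragraph{The robustness invariant.} We start from the invariant of~\cite{BP26}, which builds on an adversary of Wei and Zhang~\cite{WZ20}. The cost already paid may never exceed $R$ times the optimum of the \emph{frozen instance}, whose sizes are the current elapsed times. To maintain this, an algorithm has to \emph{hedge}: it must divert processing to jobs that come later in the predicted order.

\paragraph{Algorithm analysis.} The consistency proof of~\cite{BP26} uses that all unfinished jobs but one share an elapsed time, and that all jobs count equally. The first property fails on related machines and the second fails with weights. We use a local argument instead. Each job makes a payment while it is processed. The payments sum to the excess cost that we can afford, and at every instant they cover the cost of hedging.

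Related machines need two more ideas. We split the machines into \emph{banks} of identical virtual machines, and each bank decides by itself how much to hedge. We also measure a set of $k$ jobs by $\sqrt{2f(k)}$, where $f(k)$ is the optimal cost of $k$ unit jobs. In this coordinate, one set of inequalities works for all speeds.

\paragraph{The lower bounds.} We keep two terms that the lower bound of~\cite{BP26} discards: the slack in the invariant, and the spread of the elapsed times. The first transfers the bound to related machines. The second detects the loss caused by a heavy job that is predicted to come first. An algorithm cannot avoid this loss by postponing the heavy job, because that job may be short.

\subsection{Related work}

\paragraph{One machine with unit weights.} Purohit, Svitkina and Kumar~\cite{PSK18} obtained robustness $\Theta(1/\eps)$ at consistency $1+\eps$ by time sharing, and Wei and Zhang~\cite{WZ20} solved the case of two jobs. The closest work to ours is~\cite{BP26}, from which we take the invariant, the greedy principle, the decomposition into layers and the lower-bound recursion. Independently, Li, Christianson and Li~\cite{LCL26} proved the same asymptotic lower bound, and reached consistency $1+\frac1{R^2-R-1}$ with predicted sizes. The second bound of Theorem~\ref{thm:wub} attains their curve with arbitrary weights and only an order. Both papers report a concurrent anonymous submission with robustness $\min\{2\eps^{-1/2},2+\eps^{-1/2}\}$.

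\paragraph{Weights.} Lindermayr and Megow~\cite{LM22} extended time sharing to weighted jobs. The best previous bound that we know of is due to Tu, Liu and Shen~\cite{TLS26}. With predicted sizes, their $(1+\eps)$-consistent rule has robustness $2\eps^{-1/2}-2+2\eps^{1/2}$ for small $\eps$. Theorem~\ref{thm:wub} lowers the leading constant from $2$ to $1$, which is optimal.

\paragraph{Several machines.} With known sizes and unit weights, it is optimal to run the $i$-th shortest unfinished job on the $i$-th fastest machine~\cite{Gon77}. J\"ager, Lindermayr and Megow~\cite{JLM25} used the superadditivity of the optimum to analyze non-clairvoyant algorithms without predictions, and we use it to restart our algorithm. With predictions, the trade-offs that we know of for several machines come from time sharing~\cite{LM22}, which needs robustness $\Theta(1/\eps)$ for consistency $1+\eps$.

\section{Preliminaries}\label{sec:prelim}

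\paragraph{Model.} Job $j$ has an unknown size $p_j>0$ and a known weight $w_j>0$. It is processed at a rate $r_j(t)\ge0$, its \emph{elapsed time} is $e_j(t)=\int_0^tr_j$, and it completes at the first time $C_j$ with $e_j(C_j)=p_j$. We consider two models.
\begin{itemize}
\item \emph{Related machines.} All weights are $1$. The speeds are $v_1\ge\dots\ge v_m>0$, and we set $v_i=0$ for $i>m$. Jobs may migrate and share machines, so the rates are feasible if, for every $k$, the $k$ largest sum to at most $v_1+\dots+v_k$.
\item \emph{Weighted jobs.} The weights are arbitrary, and $\sum_jr_j(t)\le1$.
\end{itemize}
A deterministic algorithm chooses its rates from the speeds, the weights, the prediction and the past completions. A predicted order is correct if $p_j/w_j$ is non-decreasing along it. Predicted sizes are correct if they equal $p$. Correct sizes induce a correct order, so upper bounds for orders hold for sizes, and lower bounds for sizes hold for orders. Consistency and robustness are worst cases over all numbers of jobs.

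\paragraph{The cost paid so far and the frozen instance.} Let $F(t)=\sum_jw_j\min(C_j,t)$. Its derivative is the total weight of the unfinished jobs, and its final value is the cost. Let $\Phi(e)$ be the optimal cost when the sizes are $e$, so that $\OPT=\Phi(p)$. The following is Lemma~E.1 of~\cite{BP26}, whose proof applies in both models.

\begin{lemma}\label{lem:inv}
Along every run of a deterministic $R$-robust algorithm, $F(t)\le R\,\Phi(e(t))$ for all $t$.
\end{lemma}

For weighted jobs, call $x_j=e_j/w_j$ the \emph{height} of job $j$. Smith's rule~\cite{Smith56} gives
\begin{equation}\label{eq:phiw}
\Phi(e)=\sum_jw_j^2x_j+\sum_{i<j}w_iw_j\min(x_i,x_j).
\end{equation}
For related machines, put $\lambda_k=0$ for $k\le0$, and define $\lambda_1,\lambda_2,\dots$ successively by
\begin{equation}\label{eq:lambda}
\sum_{i\ge1}v_i\,\lambda_{N+1-i}=N\qquad(N\ge1).
\end{equation}
Let $f(k)=\sum_{l\le k}\lambda_l$, which vanishes for $k\le0$, and let $U(k)=\sqrt{2f(k)}$.

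\begin{lemma}\label{lem:opt}
On related machines:
\begin{enumerate}[label=(\alph*)]
\item $0<\lambda_1\le\lambda_2\le\cdots$, and $\lambda_k\le(k+m-1)/\sum_iv_i$ for $k\ge1$.
\item $U(k)/k$ is non-increasing for $k\ge1$. Hence $U(k+l)\le U(k)+U(l)$ for $k,l\ge0$.
\item If $e_1\ge\dots\ge e_n\ge0$, then $\Phi(e)=\sum_l\lambda_le_l=\int_0^\infty f\big(|\{l:e_l>s\}|\big)\,ds$. Moreover, $\Phi(e+e')\ge\Phi(e)+\Phi(e')$ for all $e,e'\ge0$.
\end{enumerate}
\end{lemma}

\section{The algorithms}\label{sec:algo}

\paragraph{Banks.} Let $q_g=v_g-v_{g+1}\ge0$ for $1\le g\le m$. \emph{Bank $g$} consists of $g$ virtual machines of speed $q_g$, one cut from each of the $g$ fastest machines. With $N$ unfinished jobs, \eqref{eq:lambda} becomes
\begin{equation}\label{eq:share}
F'=N=\sum_gq_g\big(f(N)-f(N-g)\big).
\end{equation}
We make bank $g$ responsible for the $g$-th term of this sum.

\paragraph{Credits.} On related machines we number the jobs \emph{backwards}: job $n$ is predicted to be the shortest, and job $1$ the longest. An \emph{inversion appears} when a job $l$ completes and some job $l'>l$ has $p_{l'}>p_l$. Lemma~\ref{lem:run} shows that the algorithm can observe this event, and that until then the unfinished jobs are $1,\dots,N$. For each unfinished job $l$, define
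\begin{equation}\label{eq:credit}
M_l=U\big(N+|\{i\text{ completed}:p_i>e_l\}|\big),\qquad
\gamma_l=\int_{U(l-1)}^{U(l)}(M_l-y)\,dy .
\end{equation}
Each unit of processing given to job $l$ earns the \emph{credit} $\gamma_l$. We will see that the accumulated credit is a lower bound on $\Phi(e)$. Each bank follows the prediction as closely as it can while earning at least $1/R$ times its share of the cost.

\begin{algorithm}[ht]
\caption{Banked Robust Commitment $\BRC_R$}\label{alg:brc}
\KwIn{speeds, predicted order, parameter $R>2$}
At every time, the rate of a job is the sum of the rates it receives from the banks\;
A bank $g\ge N$ gives rate $q_g$ to every unfinished job\;
A bank $g<N$ sets $L=N-g$. It gives rate $q_ga$ to the jobs $L+1,\dots,N$ and rate $q_gb$ to the jobs $1,\dots,L$, where $b=(1-a)g/L$ and $a$ is the largest number in $[g/N,1]$ that satisfies \eqref{eq:bank}\;
When an inversion appears, discard the completed jobs and restart on the remaining sizes, with the same predicted order and all elapsed times reset to $0$\;
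\end{algorithm}

The condition used by bank $g<N$ is
\begin{equation}\label{eq:bank}
f(N)-f(L)\ \le\ R\Big(a\sum_{l=L+1}^N\gamma_l+b\sum_{l=1}^L\gamma_l\Big).
\end{equation}

\paragraph{Weighted jobs.} The \emph{committed} job $j$ is the first unfinished job in the predicted order, and the other unfinished jobs are \emph{waiting}. The waiting jobs will have a common height $\ell\le x_j$. Let $\omega=w_j$, let $u$ be the total weight of the waiting jobs, and let $Q$ be the sum of their squared weights. Let $M(s)$ be $\omega+u$ plus the weight of the completed jobs of height greater than $s$, and set
\begin{equation}\label{eq:gammaw}
\gamma_c=M(x_j)-u,\qquad \gamma_r=M(\ell)-\frac u2+\frac Q{2u}.
\end{equation}
These are the increases of $\Phi$ per unit of processing given to the committed job and to the waiting jobs, respectively.

\begin{algorithm}[ht]
\caption{Weighted Robust Commitment $\WRC_R$}\label{alg:wrc}
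\KwIn{weights, predicted order, parameter $R>2$}
If only one job is unfinished, run it at rate $a=1$\;
Otherwise, let $a$ be the largest number in $[\frac\omega{\omega+u},1]$ with $\omega+u\le R\big(a\gamma_c+(1-a)\gamma_r\big)$\;
Run the committed job at rate $a$, and each waiting job $i$ at rate $(1-a)w_i/u$\;
\end{algorithm}

With unit weights, this differs from $\MRC_R$ only in that $\MRC_R$ also takes $a=1$ whenever $F<R\Phi$. Our consistency proof covers that variant too, since it only uses that the constraint on $a$ is tight when $a<1$.

\section{Overview of the analysis}\label{sec:overview}

From now on $R>2$ is fixed, $c=c(R)$ and $\theta=\theta(R)$.

\subsection{Prices}\label{sec:prices}

As in~\cite{BP26}, a \emph{layer} is a value $s$ of elapsed time (or of height), and a job crosses it when it passes that value. For intuition, picture a layer that a mass $M$ of infinitesimal jobs must cross, of which a mass $y$ has not yet crossed. Moving the next job across costs $y$ per unit, and raises $\Phi$ by $M-y$. This creates a \emph{debt} $y-R(M-y)$ in the invariant, which hedging has to repay. The price is the excess cost that we set aside per unit of debt.

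Let
\[
\alpha=\frac2{R+2},\qquad \tilde\xi=\frac1{R+1},\qquad d(\xi)=\frac{(R+2)\xi+R-2}2 .
\]
For $\xi\in[0,1]$, define the \emph{price} and the \emph{payment} by
\begin{equation}\label{eq:price}
\pi(\xi)=\Big(1+\frac1R\Big)\bigg(\frac{d(\tilde\xi)}{d(\min\{\xi,\tilde\xi\})}\bigg)^{\alpha}-1,
\qquad P(\xi)=\pi(\xi)\,\big(1-(R+1)\xi\big)^+ .
\end{equation}
On $[0,\tilde\xi]$, $1+\pi$ is a constant multiple of the integrating factor in the lower bound of~\cite{BP26}. For $M>0$ and $0\le u\le M$, we write $\pi(M,u)=\pi(1-u/M)$ and
\begin{gather*}
P(M,u)=M\,P(1-u/M)=\pi(M,u)\,\big(u-R(M-u)\big)^+,\\
\psi(M,u)=\int_0^uP(M,y)\,dy,\qquad \Gamma(M,u)=\int_0^u(M-y)\,dy .
\end{gather*}

\subsection{Consistency}

A whole layer pays $\psi(M,M)=(c-1)M^2/2$. On related machines, a layer with $k$ jobs has mass $M=U(k)$, so it pays exactly $c-1$ times its contribution $f(k)$ to $\OPT$. It remains to show that the payments cover the excess cost at every instant. For each bank that hedges, we find one price $\tau$ with two properties. The jobs that the bank favors pay at least $\tau$ times the debt they create. The other jobs pay at least the cost of hedging minus $\tau$ times the debt that it repays. Since \eqref{eq:bank} is tight, the two debts cancel.

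With weights, the whole debt of the committed job is priced at the point where the job starts in its layer, while its payment is an average over the interval that it occupies. The difference is of order $\omega^2$. The diagonal term of $\Phi$ is also of order $\omega^2$, and it makes up for the difference when $R\ge4$.

\subsection{The lower bounds}

Lemma~\ref{lem:cert} bounds the cost of $n$ unit jobs from below by $cn^2/2-O(n)$, plus a term for slack and a term for spread. For Theorem~\ref{thm:wlb}, we view a job of weight and size $W$ as $W$ unit jobs that move together. If this job completes early, the spread term gives a loss of about $\theta W^2$. If it completes late, the same term forces it to stay near the other jobs for a while. The adversary then ends it just above its current height. The predicted order is still correct, and the delay of this short job costs much more than $W^2$.

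\section{Discussion}\label{sec:disc}

The curve $c(R)$ is the deterministic frontier on all related machines, and for weighted jobs with a predicted order it is the frontier exactly when $R\ge4$. Two questions remain.

\paragraph{Weights below the threshold.} What is the exact weighted frontier for $2<R<4$? The proof of Theorem~\ref{thm:wlb} uses two instances with the same correct order, so it does not apply to predicted sizes. It is possible that sizes restore $c(R)$, which would separate the two prediction models.

\paragraph{Weights on several machines.} We do not treat weights and several machines together. In that setting the order of the ratios $p_j/w_j$ no longer determines an optimal schedule, and our formulas for $\Phi$ do not apply.

\begin{thebibliography}{MPT94}
\bibitem[BP26]{BP26} Z.~Benomar and V.~Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.
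\bibitem[Gon77]{Gon77} T.~Gonzalez. Optimal mean finish time preemptive schedules. Technical report, Pennsylvania State University, 1977.
\bibitem[JLM25]{JLM25} S.~J\"ager, A.~Lindermayr and N.~Megow. The power of proportional fairness for non-clairvoyant scheduling under polyhedral constraints. In \emph{SODA}, 2025.
\bibitem[KC03]{KC03} J.-H.~Kim and K.-Y.~Chwa. Non-clairvoyant scheduling for weighted flow time. \emph{Information Processing Letters}, 87, 2003.
\bibitem[LCL26]{LCL26} S.~Li, N.~Christianson and T.~Li. Near-optimal consistency--robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037, 2026.
\bibitem[LM22]{LM22} A.~Lindermayr and N.~Megow. Permutation predictions for non-clairvoyant scheduling. In \emph{SPAA}, 2022.
\bibitem[MPT94]{MPT94} R.~Motwani, S.~Phillips and E.~Torng. Nonclairvoyant scheduling. \emph{Theoretical Computer Science}, 130, 1994.
\bibitem[PSK18]{PSK18} M.~Purohit, Z.~Svitkina and R.~Kumar. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.
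\bibitem[Smi56]{Smith56} W.~E.~Smith. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly}, 3, 1956.
\bibitem[TLS]{TLS26} M.~Tu, A.~Liu and M.~Z.~J.~Shen. Robustness from execution structure in learning-augmented non-clairvoyant scheduling. arXiv:2612.50772.
\bibitem[WZ20]{WZ20} A.~Wei and F.~Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\newpage
\appendix
\part*{Appendix: complete proofs}

Appendix~\ref{app:prelim} proves the lemmas of Section~\ref{sec:prelim} and the inequalities on prices. Appendices~\ref{app:rob} and~\ref{app:cons} prove the robustness and the consistency claims of Theorems~\ref{thm:mub} and~\ref{thm:wub}. Appendix~\ref{app:lb} proves Theorems~\ref{thm:mlb} and~\ref{thm:wlb}.

\section{Preliminaries}\label{app:prelim}

\subsection{The frozen optimum}

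\begin{proof}[Proof of Lemma~\ref{lem:opt}]
(a) Subtracting two consecutive equations \eqref{eq:lambda} gives
\begin{equation}\label{eq:renewal}
v_1\lambda_k=1+\sum_gq_g\lambda_{k-g}\quad(k\ge1),\qquad\text{where }\sum_gq_g=v_1 .
\end{equation}
So $\lambda_1=1/v_1>\lambda_0$, and by induction $v_1(\lambda_{k+1}-\lambda_k)=\sum_gq_g(\lambda_{k+1-g}-\lambda_{k-g})\ge0$. Taking $N=k+m-1$ in \eqref{eq:lambda} then gives $\lambda_k\sum_iv_i\le k+m-1$.

(b) Fix $l\ge0$. We claim that $\lambda_{k+l}\le\lambda_k+\lambda_l$ for every integer $k$. For $k\le0$ this follows from (a). For $k\ge1$, induction and \eqref{eq:renewal} give
\[
v_1\lambda_{k+l}\le1+\sum_gq_g(\lambda_{k-g}+\lambda_l)=v_1\lambda_k+v_1\lambda_l .
\]
Summing $\lambda_{k+1}\le\lambda_i+\lambda_{k+1-i}$ over $1\le i\le k$ yields $k\lambda_{k+1}\le2f(k)$. Hence $f(k+1)\le(1+\frac2k)f(k)\le(1+\frac1k)^2f(k)$, so $U(k)/k$ is non-increasing. For $k,l\ge1$ it follows that $U(k)\ge\frac k{k+l}U(k+l)$ and $U(l)\ge\frac l{k+l}U(k+l)$, and we add these.

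(c) The formula is classical~\cite{Gon77}, and we include a proof. Let $G(e)$ be the minimum of $\sum_l\lambda_le_l$ over all numberings of the jobs. By (a), the minimum is attained when $e_1\ge\dots\ge e_n$, which also gives the integral form. As a minimum of linear forms, $G$ is superadditive.

Along any schedule, $t\mapsto G(p-e(t))$ is Lipschitz. Take a time at which this function and $e$ are differentiable, and number the jobs by non-increasing remaining size. The linear form of this numbering is at least $G$ and equals it at that time, so the two have the same derivative. Thus $G(p-e(t))$ decreases at rate $\sum_{l\le N}\lambda_lr_l$. By (a), feasibility and summation by parts, this is at most $\sum_iv_i\lambda_{N+1-i}=N=F'$. So every schedule costs at least $G(p)$. Equality holds if the $i$-th shortest unfinished job always runs at rate $v_i$, a rule that preserves the order of the remaining sizes. Hence $\Phi=G$.
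\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Keep the prediction, and change the size of each job that is unfinished at time $t$ to $e_j(t)+\delta$, with $\delta>0$. The algorithm sees the same completions up to time $t$, so it pays at least $F(t)$ on the new instance. By \eqref{eq:phiw} and Lemma~\ref{lem:opt}(c), $\Phi$ is continuous, so the new optimum tends to $\Phi(e(t))$ as $\delta\to0$.
\end{proof}

\subsection{The prices}

The function $\pi$ is convex and non-increasing on $[0,1]$, and equals $1/R$ on $[\tilde\xi,1]$. Since $\alpha d'=1$,
\begin{equation}\label{eq:ode}
\pi'(\xi)=-\frac{1+\pi(\xi)}{d(\xi)}\qquad(0\le\xi<\tilde\xi).
\end{equation}
The function $P$ is convex on $[0,1]$, being a product of two non-negative, non-increasing convex functions.

Put $\kappa=1+\pi(0)$. We have $d(0)=\frac{R-2}2$ and $d(\tilde\xi)=\frac{R^2}{2(R+1)}$, so $d(0)/d(\tilde\xi)=1-\frac{R+2}{R^2}$ and $(R-2)\kappa=R\big(d(0)/d(\tilde\xi)\big)^{1-\alpha}$. By \eqref{eq:c} and \eqref{eq:theta},
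\begin{equation}\label{eq:kappa}
(R-2)\kappa=R-c,\qquad c+R(\kappa-1)=2\kappa,\qquad \theta=\frac{\kappa\,(4-R)^+}{2(R-2)} .
\end{equation}
For $\tau\ge0$, let $Z_\tau(M,u)=\psi(M,u)+\tau R\,\Gamma(M,u)$.

\begin{lemma}[Price inequalities]\label{lem:price}
Let $0<u\le u'\le M$.
\begin{enumerate}[label=(\alph*)]
\item $\psi(M,M)=(c-1)M^2/2$.
\item If $\tau=\pi(M,u')$, then $Z_\tau(M,u)\ge(1+\tau)uu'-u^2/2$.
\item If $\tau\ge\pi(M,u)$ and $M'\ge M$, then $Z_\tau(M',u)\ge Z_\tau(M,u)$.
\item If $\tau=\pi(M,u')$, there is $\nu\ge0$ such that, for all $0<y\le M'\le M$,
\[
P(M',y)-\tau\big(y-R(M'-y)\big)\ \ge\ \nu\,(y-u').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=1-u/M$ and $\xi'=1-u'/M\le\xi$. Expanding gives $R\,\Gamma(M,u)-u^2=M^2(1-\xi)d(\xi)\ge0$. If $\xi\ge\tilde\xi$, then $\psi(M,u)=0$. We claim that
\begin{equation}\label{eq:psi}
\psi(M,u)=\frac{u^2}2-\pi(M,u)\,\big(R\,\Gamma(M,u)-u^2\big)\qquad\text{if }\xi\le\tilde\xi .
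\end{equation}
By homogeneity, take $M=1$. The left side is $\int_\xi^1P$, and the right side is $\frac12(1-\xi)^2-\pi(\xi)(1-\xi)d(\xi)$. Both vanish at $\tilde\xi$. By \eqref{eq:ode}, the derivative of the right side is
\[
-(1-\xi)+(1+\pi)(1-\xi)-\pi\Big(\frac{R+2}2(1-\xi)-d(\xi)\Big)=-\pi\,\big(1-(R+1)\xi\big)=-P(\xi),
\]
which proves \eqref{eq:psi}.

(a) By \eqref{eq:psi} and \eqref{eq:kappa}, $\psi(1,1)=\frac12-\frac12(\kappa-1)(R-2)=\frac12(c-1)$.

(b) Take $M=1$, and let $H(\xi)=\big(Z_\tau(1,u)-(1+\tau)uu'+u^2/2\big)/u$, with $u=1-\xi$ and $\xi'$ fixed. If $\xi\le\tilde\xi$, then \eqref{eq:psi} gives
\[
H(\xi)=(1+\tau)\big(d(\xi)-(\xi-\xi')\big)-\big(1+\pi(\xi)\big)d(\xi).
\]
This is non-negative, because Bernoulli's inequality gives
\[
\frac{1+\pi(\xi)}{1+\tau}=\Big(\frac{d(\xi')}{d(\xi)}\Big)^\alpha\le1-\alpha\,\frac{d(\xi)-d(\xi')}{d(\xi)}=1-\frac{\xi-\xi'}{d(\xi)} .
\]
If $\xi\ge\tilde\xi$, then $H(\xi)=\frac12\tau R(1+\xi)+\frac12(1-\xi)-(1+\tau)(1-\xi')$, which is non-decreasing in $\xi$ since $\tau R\ge1$. When $\xi'\le\tilde\xi$, we get $H(\xi)\ge H(\tilde\xi)\ge0$. When $\xi'>\tilde\xi$, we have $\tau=1/R$ and $H(\xi)=1-(1+\frac1R)(1-\xi')\ge0$.

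(c) As $M'$ increases, $\Gamma(M',u)$ increases and $\pi(M',u)$ does not increase. While $1-u/M'\le\tilde\xi$, \eqref{eq:psi} gives
\[
Z_\tau(M',u)=\big(\tfrac12+\tau\big)u^2+\big(\tau-\pi(M',u)\big)\big(R\,\Gamma(M',u)-u^2\big),
\]
and both factors of the product are non-negative and non-decreasing. Afterwards $Z_\tau=\tau R\,\Gamma$, which also increases. The claim follows by continuity.

(d) Let $J(\zeta)=P(\zeta)-\tau(1-(R+1)\zeta)$, a convex function on $[0,1]$. The left side of (d) is $M'J(1-y/M')$. If $\xi'\ge\tilde\xi$, then $\tau=1/R=\min\pi$, so $J\ge0$ and we take $\nu=0$. Otherwise $J(\xi')=0$ and $J'(\xi')=\pi'(\xi')(1-(R+1)\xi')\le0$. With $\nu=-J'(\xi')$, convexity gives $J(\zeta)\ge\nu(\xi'-\zeta)$. Hence $M'J(1-y/M')\ge\nu(y-u'M'/M)\ge\nu(y-u')$.
\end{proof}

\section{The runs and their robustness}\label{app:rob}

\subsection{Related machines}

\begin{lemma}[Structure of the run]\label{lem:run}
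$\BRC_R$ is well defined, uses feasible rates and completes all jobs. Until the first inversion appears, the unfinished jobs are $1,\dots,N$, and
\begin{equation}\label{eq:struct}
e_1\le\dots\le e_N,\qquad M_1\ge\dots\ge M_N\ge U(N),\qquad N\le R\sum_{l\le N}r_l\gamma_l .
\end{equation}
\end{lemma}

\begin{proof}
Consider a state in which the unfinished jobs are $1,\dots,N$ and $e_1\le\dots\le e_N$, as at time $0$. The inequalities on the $M_l$ follow from \eqref{eq:credit}, and they give
\[
\sum_{l\le N}\gamma_l\ge\int_0^{U(N)}\big(U(N)-y\big)\,dy=f(N).
\]
For a bank $g<N$, the choice $a=g/N$ gives $b=g/N$. By Lemma~\ref{lem:opt}(b),
\[
f(N)-f(L)\le\Big(1-\frac{L^2}{N^2}\Big)f(N)\le\frac{2g}Nf(N),
\]
so this choice satisfies \eqref{eq:bank}, and $a$ is well defined. A bank $g\ge N$ earns credit at rate at least $q_gf(N)$, which is its whole share in \eqref{eq:share}. Summing over the banks gives the last inequality of \eqref{eq:struct}.

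Bank $g$ gives at most $q_g$ to each job and at most $gq_g$ in total. So any $k$ jobs receive at most $\sum_gq_g\min(g,k)=v_1+\dots+v_k$, and the rates are feasible. Since $a\ge g/N\ge b$, we have $r_1\le\dots\le r_N$ and $r_N>0$. The order of the elapsed times is therefore preserved.

Suppose that job $l$ completes. If some $l'>l$ is still unfinished, then $p_{l'}>e_{l'}\ge p_l$, so an inversion appears. Otherwise the sizes of all jobs $l'>l$ are known. In both cases the algorithm can tell whether an inversion has appeared, and if none has, the unfinished jobs again form an initial segment.

Between restarts, the rates change only when a job completes or reaches the size of a completed job, which happens $O(n^2)$ times. Each restart removes a job, and $r_N>0$ throughout, so all jobs complete.
\end{proof}

Suppose that the order is correct, so that $p_1\ge\dots\ge p_n$ and no inversion appears. Let $n_s=|\{l:p_l>s\}|$. If $l$ and $l'$ are unfinished, then $p_{l'}>e_l$: for $l'\ge l$ because $p_{l'}>e_{l'}\ge e_l$, and for $l'<l$ because $p_{l'}\ge p_l>e_l$. Hence
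\begin{equation}\label{eq:M}
M_l=U(n_s)\qquad\text{whenever job $l$ is unfinished and }e_l=s .
\end{equation}

\begin{proof}[Proof of robustness in Theorem~\ref{thm:mub}]
\textbf{Step 1: correct orders.} Fix a time $t$, and let $k_s=|\{l:e_l(t)>s\}|$. If $l<l'\le n_s$ and $e_l(t)>s$, then $e_{l'}(t)>s$, whether $l'$ is complete or not. So the jobs that have crossed layer $s$ are $n_s-k_s+1,\dots,n_s$. We integrate the credit of each job over its elapsed time. By \eqref{eq:M} and Lemma~\ref{lem:opt}, the total credit earned by time $t$ is
\[
\int_0^\infty\!\!\int_{U(n_s-k_s)}^{U(n_s)}\big(U(n_s)-y\big)\,dy\,ds
=\int_0^\infty\frac{\big(U(n_s)-U(n_s-k_s)\big)^2}2\,ds
\le\int_0^\infty f(k_s)\,ds=\Phi(e(t)).
\]
With \eqref{eq:struct}, this gives $F(t)\le R\,\Phi(e(t))$ at all times.

\textbf{Step 2: arbitrary orders.} We use induction on the number of jobs. By Step~1 we may assume that the order is wrong. It is correct for the sizes $\hat p_l=\max_{l'\ge l}p_{l'}$. The first inversion appears at the first time $t$ at which a job with $p_l<\hat p_l$ completes. The runs on $p$ and on $\hat p$ agree before that time, so Step~1 gives $F(t)\le R\,\Phi(e(t))$. The algorithm then restarts with fewer jobs and sizes $p-e(t)$. By induction and superadditivity, its total cost is at most
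\[
R\,\Phi(e(t))+R\,\Phi(p-e(t))\le R\,\Phi(p).\qedhere
\]
\end{proof}

\subsection{Weighted jobs}

\begin{proof}[Proof of robustness in Theorem~\ref{thm:wub}]
Suppose that the waiting jobs have a common height $\ell\le x_j$, as at time $0$. We have $\gamma_c\ge\omega$ and $\gamma_r\ge\omega+u/2$. So for $a=\frac\omega{\omega+u}$,
\[
a\gamma_c+(1-a)\gamma_r\ge\frac{\omega^2+\omega u+u^2/2}{\omega+u}\ge\frac{\omega+u}2 ,
\]
and the number $a$ in Algorithm~\ref{alg:wrc} exists. The height of $j$ grows at rate $a/\omega$, and that of each waiting job at rate $(1-a)/u\le a/\omega$. A newly committed job starts at height $\ell$. The assumed structure therefore persists. The rates change only when a job completes or when $x_j$ or $\ell$ reaches the height of a completed job. This happens finitely often, and all jobs complete.

By \eqref{eq:phiw}, the right derivative of $\Phi(e(t))$ is
\[
\frac a\omega\cdot\omega\big(M(x_j)-u\big)+\frac{1-a}u\Big(u\big(M(\ell)-u\big)+\frac{u^2+Q}2\Big)=a\gamma_c+(1-a)\gamma_r .
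\]
Here the first term collects the diagonal term of $j$ and its pairs with higher completed jobs, and the second collects all terms that involve a waiting job. Thus $F'=\omega+u\le R\,\Phi'$. When a single job remains, $\Phi'\ge\omega=F'$. Integrating gives a cost of at most $R\,\OPT$.
\end{proof}

\section{Consistency}\label{app:cons}

\subsection{Related machines}

\begin{proof}[Proof of consistency in Theorem~\ref{thm:mub}]
Let $p_1\ge\dots\ge p_n$. Since $\OPT=\sum_l\lambda_lp_l$,
\begin{equation}\label{eq:excess}
\BRC_R-\OPT=\int_0^\infty\Big(N-\sum_{l\le N}r_l\lambda_l\Big)dt .
\end{equation}

\textbf{Step 1: the payments.} For each unit of processing, job $l$ pays
\[
P_l=\int_{U(l-1)}^{U(l)}P(M_l,y)\,dy\ \ge\ 0 .
\]
Layer $s$ is eventually crossed by the jobs $1,\dots,n_s$. By \eqref{eq:M} and Lemma~\ref{lem:price}(a), the payments over the whole run sum to
\[
\int_0^{p_1}\psi\big(U(n_s),U(n_s)\big)\,ds=(c-1)\int_0^{p_1}f(n_s)\,ds=(c-1)\OPT .
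\]
It suffices to show that $\sum_lr_lP_l$ is at least the integrand of \eqref{eq:excess} at every time.

By \eqref{eq:share}, both quantities are sums over the banks. A bank with $g\ge N$, or with $a=1$, contributes $0$ to the integrand. So fix a bank with $g<N$ and $a<1$, and let $S=f(N)-f(L)$. After removing the factor $q_g$, we must prove
\begin{equation}\label{eq:goal}
a\sum_{l=L+1}^NP_l+b\sum_{l=1}^LP_l\ \ge\ (1-a)S-b\,f(L).
\end{equation}
Both sides of \eqref{eq:bank} are continuous in $a$, and $a<1$ is maximal, so \eqref{eq:bank} is an equality. Set
\[
u=U(L),\qquad u'=\frac{U(L)+U(N)}2,\qquad M=M_{L+1},\qquad \tau=\pi(M,u').
\]

\textbf{Step 2: the jobs $l>L$.} These have $U(N)\le M_l\le M$. Integrate Lemma~\ref{lem:price}(d), with $M'=M_l$, over $[U(l-1),U(l)]$, and sum over $L<l\le N$. The right sides sum to $0$, because $u'$ is the midpoint of $[U(L),U(N)]$. Since $\int_{U(L)}^{U(N)}y\,dy=S$, we obtain
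\begin{equation}\label{eq:head}
\sum_{l=L+1}^N\big(P_l+\tau R\gamma_l\big)\ \ge\ \tau S .
\end{equation}

\textbf{Step 3: the jobs $l\le L$.} These have $M_l\ge M_{l+1}\ge M$ and $U(l)\le u'$, so $\pi(M_{l+1},U(l))\le\tau$. By Lemma~\ref{lem:price}(c),
\[
P_l+\tau R\gamma_l=Z_\tau\big(M_l,U(l)\big)-Z_\tau\big(M_l,U(l-1)\big)
\ge Z_\tau\big(M_{l+1},U(l)\big)-Z_\tau\big(M_l,U(l-1)\big).
\]
The sum over $l\le L$ telescopes to $Z_\tau(M,u)$, which is at least $(1+\tau)uu'-f(L)$ by Lemma~\ref{lem:price}(b). Lemma~\ref{lem:opt}(b) gives $U(N)-U(L)\le\frac gLu$, so $S=\big(U(N)-U(L)\big)u'\le\frac gLuu'$. Therefore
\begin{equation}\label{eq:tail}
\sum_{l=1}^L\big(P_l+\tau R\gamma_l\big)\ \ge\ (1+\tau)\frac LgS-f(L).
\end{equation}

\textbf{Step 4: the debts cancel.} Add $a$ times \eqref{eq:head} to $b$ times \eqref{eq:tail}. By the equality in \eqref{eq:bank}, the terms in $\gamma_l$ sum to $\tau S$. Since $bL/g=1-a$, the right sides sum to $\tau S+(1-a)S-bf(L)$. This proves \eqref{eq:goal}.
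\end{proof}

\subsection{Weighted jobs}

\begin{lemma}[Payment of the committed job]\label{lem:heavy}
Let $u,\omega>0$, $u'=u+\omega\le M$ and $\tau=\pi(M,u')$. With $\Theta=c-1+2\theta$,
\[
\int_u^{u'}P(M,y)\,dy+\Theta\,\frac{\omega^2}2\ \ge\ \tau\omega\big(u'-R(M-u)\big).
\]
\end{lemma}

\begin{proof}
Take $M=1$ and $\xi=1-u'$. The right side is $\tau\omega\big(1-(R+1)\xi-R\omega\big)$. The left side is non-negative, so we may assume $\xi<\tilde\xi$. The right side is then $\omega P(\xi)-R\tau\omega^2$. By convexity, the integral is $\int_\xi^{\xi+\omega}P\ge\omega P(\xi)+P'(\xi)\omega^2/2$. So it suffices to show that $\Theta\ge-P'(\xi)-2R\pi(\xi)$. By \eqref{eq:ode},
\[
-P'(\xi)-2R\pi(\xi)=\varphi(\xi):=R-1+\big(1+\pi(\xi)\big)\Big(\frac{1-(R+1)\xi}{d(\xi)}-(R-1)\Big).
\]
In the variable $t=1/d(\xi)$, the factor $1+\pi$ is a positive multiple of $t^\alpha$, and the second factor has the form $At-B$ with $A,B>0$. The function $At^{1+\alpha}-Bt^\alpha$ is convex, because $0<\alpha<1$. So the maximum of $\varphi$ on $[0,\tilde\xi]$ is at an endpoint. Finally, $\varphi(\tilde\xi)=-\frac{R-1}R<0$, and by \eqref{eq:kappa},
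\[
\varphi(0)=R-1+\kappa\Big(\frac2{R-2}-(R-1)\Big)=c-1+\kappa\,\frac{4-R}{R-2}\le\Theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the cost bounds in Theorem~\ref{thm:wub}]
Let the order be correct. Let $u_i$ be the total weight of the jobs after $i$ in this order, and let $M_s$ be the total weight of the jobs with $p_i/w_i>s$. By Smith's rule and \eqref{eq:phiw},
\begin{equation}\label{eq:optw}
\OPT=\sum_i(w_i+u_i)p_i=\frac12\int_0^\infty M_s^2\,ds+\frac12\sum_iw_ip_i .
\end{equation}
While $j$ is committed, $\ell\le x_j<p_j/w_j$, so no later job is complete. The waiting jobs are thus exactly the jobs after $j$, and $M(s)=M_s$ for $s\le x_j$.

\textbf{Step 1: the excess cost.} Put $u'=u+\omega$. By \eqref{eq:optw}, $\WRC_R-\OPT$ is the time integral of $X=u'-\sum_ir_i(w_i+u_i)$. If $a=1$, then $X=0$. If $a<1$, then, since the terms $w_i(w_i+u_i)$ of the waiting jobs sum to $(u^2+Q)/2$,
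\begin{equation}\label{eq:X}
X\le(1-a)\Big(u'-\frac u2\Big).
\end{equation}

\textbf{Step 2: the payments.} Per unit of height gained at height $s$, job $i$ pays
\[
\psi(M_s,u_i+w_i)-\psi(M_s,u_i)+\Theta\,\frac{w_i^2}2\ \ge\ 0 .
\]
The jobs that cross a layer form a suffix of the order, so the $\psi$ terms telescope. By Lemma~\ref{lem:price}(a) and \eqref{eq:optw}, the payments sum to
\[
\frac{c-1}2\int_0^\infty M_s^2\,ds+\frac\Theta2\sum_iw_ip_i=(c-1)\OPT+\theta\sum_iw_ip_i .
\]

\textbf{Step 3: the payments cover $X$.} Consider a time with $a<1$. By maximality of $a$, we have $u'=R\big(a\gamma_c+(1-a)\gamma_r\big)$. Let $M=M_{x_j}\le M_\ell$ and $\tau=\pi(M,u')$. The committed job gains height at rate $a/\omega$, and $\gamma_c=M-u$. By Lemma~\ref{lem:heavy}, it pays at rate at least
\begin{equation}\label{eq:wcommit}
a\,\tau\,(u'-R\gamma_c).
\end{equation}
The waiting jobs together pay at rate at least $\frac{1-a}u\,\psi(M_\ell,u)$. Lemma~\ref{lem:price}(c) and (b) give
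\begin{equation}\label{eq:whedge}
\psi(M_\ell,u)+\tau R\,\Gamma(M_\ell,u)\ \ge\ (1+\tau)uu'-\frac{u^2}2 ,
\end{equation}
and $\Gamma(M_\ell,u)\le u\gamma_r$ by \eqref{eq:gammaw}. So their rate of payment is at least
\[
(1-a)\Big(u'-\frac u2\Big)+(1-a)\,\tau\,(u'-R\gamma_r).
\]
When we add \eqref{eq:wcommit}, the terms in $\tau$ cancel, and what remains is at least $X$ by \eqref{eq:X}. This proves the first bound.

\textbf{Step 4: a constant price.} For the second bound, repeat Steps~2 and~3 with $\Theta=0$, with the constant price $\tau=\frac{R+1}{R^2-R-1}$, and with $P$ and $\psi$ replaced by
\[
P_0(M,y)=\tau\big(y-R(M-y)\big)^+,\qquad \psi_0(M,u)=\frac{\tau}{2(R+1)}\Big(\big((R+1)u-RM\big)^+\Big)^2 .
\]
The payments now sum to $\int\psi_0(M_s,M_s)\,ds\le\OPT/(R^2-R-1)$. The bound \eqref{eq:wcommit} still holds, because
\[
\int_u^{u'}P_0(M,y)\,dy\ge\tau\omega\Big(u+\frac{R+1}2\omega-R(M-u)\Big)\ge\tau\omega\,(u'-R\gamma_c).
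\]
For \eqref{eq:whedge}, apply the inequality $(z^+)^2\ge2uz-u^2$ to $z=(R+1)u-RM_\ell$. This gives
\[
\psi_0(M_\ell,u)+\tau R\,\Gamma(M_\ell,u)-\tau uM_\ell\ \ge\ \tau\,\frac{R^2-R-1}{R+1}\Big(uM_\ell-\frac{u^2}2\Big)=uM_\ell-\frac{u^2}2 ,
\]
and $M_\ell\ge u'$ completes the proof.
\end{proof}

\section{The lower bounds}\label{app:lb}

In this section, the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $R$.

\subsection{A lower bound with slack and spread}

Consider any schedule that completes $n$ jobs of size $1$, with $n$ large. Number them so that $C_1\le\dots\le C_n$, breaking ties arbitrarily. Let $\Phi_1$ be the function \eqref{eq:phiw} for these jobs with unit weights, and define
\begin{gather*}
E_k=\sum_{j>k}e_j(C_k),\qquad t_k=k+E_k,\\
z_k=R\,\Phi_1\big(e(C_k)\big)-\sum_{i=1}^n\min(t_i,t_k),\qquad
\Delta_k=\sum_{k<i<j}\big|e_i(C_k)-e_j(C_k)\big| .
\end{gather*}
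We call $z_k$ the \emph{slack} and $\Delta_k$ the \emph{spread}. The number $t_k$ is the total processing that these jobs have received by time $C_k$. It is non-decreasing in $k$, and $t_k\le C_k$ if the rates sum to at most $1$.

Let $K=\lfloor\frac{n+1}{R+1}\rfloor$, and put
\[
d_k=\frac{R(n+k+1)}2-(n-k+1),\qquad A_k=\sum_{i\le k}\big(n+1-(R+1)i\big).
\]
Define positive multipliers by $\mu_K=1/R$ and $\mu_k=\big(1+\sum_{k<i\le K}\mu_i\big)/d_k$ for $1\le k<K$. The next lemma is the recursion of~\cite[Appendix~E]{BP26}, with the slack and the spread retained.

\begin{lemma}\label{lem:cert}
Uniformly in $1\le k<K$,
\begin{gather}
\sum_{i=k}^K\mu_i=\pi\Big(\frac kn\Big)+O\Big(\frac1n\Big),\qquad
n\mu_k=\frac{1+\pi(k/n)}{d(k/n)}+O\Big(\frac1n\Big),\label{eq:mu}\\
z_k+\frac R2\Delta_k=d_kE_k-A_k-\sum_{i<k}E_i .\label{eq:rec}
\end{gather}
Moreover,
\begin{equation}\label{eq:cert}
\sum_{k=1}^nt_k\ \ge\ \frac{c\,n^2}2-O(n)+\sum_{k\le K}\mu_kz_k+\frac R2\sum_{k<K}\mu_k\Delta_k .
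\end{equation}
\end{lemma}

\begin{proof}
Let $\pi_k=\sum_{i=k}^K\mu_i$. Then $1+\pi_k=(1+\frac1R)\prod_{i=k}^{K-1}(1+1/d_i)$. Since $d_i=n\,d(i/n)+O(1)$ and $d\ge d(0)>0$, the logarithm of the product is $\int_{k/n}^{\tilde\xi}d(\xi)^{-1}\,d\xi+O(1/n)$. Comparing with \eqref{eq:ode} gives \eqref{eq:mu}.

Let $B_k=\sum_{k<i<j}\min\big(e_i(C_k),e_j(C_k)\big)$. Then $\Phi_1(e(C_k))=\frac{k(k+1)}2+(k+1)E_k+B_k$, and $\sum_i\min(t_i,t_k)=\sum_{i<k}t_i+(n-k+1)t_k$. Hence
\begin{equation}\label{eq:z}
z_k=\big(R(k+1)-(n-k+1)\big)E_k+RB_k-A_k-\sum_{i<k}E_i .
\end{equation}
The identity $\min(x,y)=\frac12(x+y-|x-y|)$ gives $B_k=\frac12(n-k-1)E_k-\frac12\Delta_k$, and \eqref{eq:rec} follows.

At $k=K$ we use instead $B_K\le\sum_{K<i<j}e_j(C_i)=\sum_{i>K}E_i$. Since $RK\le n-K+1$, \eqref{eq:z} gives
\[
z_K\le R\sum_{i\ge K}E_i-A_K-\sum_{i<K}E_i .
\]
Multiply this by $\mu_K$, multiply \eqref{eq:rec} by $\mu_k$ for each $k<K$, and add. By the choice of the multipliers, every $E_i$ has coefficient $1$, so
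\[
\sum_{k\le K}\mu_kz_k+\frac R2\sum_{k<K}\mu_k\Delta_k\le\sum_iE_i-\sum_{k\le K}\mu_kA_k .
\]
By \eqref{eq:mu} and Lemma~\ref{lem:price}(a),
\[
\sum_{k\le K}\mu_kA_k=\sum_{i\le K}\pi_i\big(n+1-(R+1)i\big)=n^2\int_0^1P(\xi)\,d\xi+O(n)=\frac{c-1}2n^2+O(n).
\]
Since $\sum_kt_k=\frac{n(n+1)}2+\sum_iE_i$, this proves \eqref{eq:cert}.
\end{proof}

\subsection{Related machines}

\begin{proof}[Proof of Theorem~\ref{thm:mlb}]
Rescale time so that $\sum_iv_i=1$, and run an $R$-robust algorithm on $n$ unit jobs with correct predicted sizes. By Lemma~\ref{lem:opt}, $\lambda_k\le k+m$, so $\Phi(e)\le\Phi_1(e)+mn$ on $[0,1]^n$. Since $t_i\le C_i$, Lemma~\ref{lem:inv} gives
\[
z_k\ge R\,\Phi_1\big(e(C_k)\big)-F(C_k)\ge-Rmn .
\]
By \eqref{eq:mu} and \eqref{eq:cert}, the cost is at least $cn^2/2-O(mn)$, while $\OPT\le n^2/2+O(mn)$. Let $n\to\infty$.
\end{proof}

\subsection{Weighted jobs}

\begin{proof}[Proof of Theorem~\ref{thm:wlb}]
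Let $\delta$ be the inverse of an integer, small enough in terms of $R$ and $\theta'$, and set
\[
n=\delta^{-7},\qquad W=\delta^{-4},\qquad \eps=\delta^7 .
\]
Thus $W=\delta^3n$ and $\eps n^2=n=\delta W^2$. For $0<\rho\le1$, the instance $I_\rho$ has one \emph{heavy} job of weight $W$ and size $\rho W$, followed in the predicted order by $n-W$ \emph{light} jobs of weight and size $1$. All these instances have the same weights and the same predicted order, and this order is correct for each of them. Suppose that a deterministic $R$-robust algorithm pays at most $(c+\eps)\OPT+\theta'\sum_jw_jp_j$ on every $I_\rho$.

\textbf{Step 1: the run on $I_1$.} Replace the heavy job by $W$ unit \emph{copies}, each with elapsed time equal to the height of the heavy job. This gives a schedule of $n$ unit jobs with the same function $F$. Number them by completion time, so that the copies have consecutive numbers $h+1,\dots,h+W$. By \eqref{eq:phiw}, the weighted frozen optimum exceeds $\Phi_1$ by $\binom W2$ times the height of the heavy job, hence by at most $W^2/2$. So $\OPT\le\frac{n(n+1)}2+\frac{W^2}2$, and Lemma~\ref{lem:inv} gives $z_k\ge-RW^2/2$.

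By assumption, the cost is at most $cn^2/2+(c/2+\theta')W^2+O(n)$. We compare this with \eqref{eq:cert}, using $\sum_k\mu_k=\kappa-1+O(1/n)$ and $c+R(\kappa-1)=2\kappa$:
\begin{equation}\label{eq:budget}
\sum_{k\le K}\mu_k\Big(z_k+\frac{RW^2}2\Big)+\frac R2\sum_{k<K}\mu_k\Delta_k\ \le\ \big(\kappa+\theta'+O(\delta)\big)W^2 .
\end{equation}
Every term on the left is non-negative, $\mu_k=\Omega(1/n)$, and $4\delta n<K$. So any $\delta n$ consecutive indices in $[1,4\delta n]$ include a $k$ with
\begin{equation}\label{eq:good}
z_k\le O(W^2/\delta)\qquad\text{and}\qquad\Delta_k\le O(W^2/\delta).
\end{equation}
Take such a $k$ in $(3\delta n,4\delta n]$. Both $A_k$ and $\sum_{i<k}E_i$ are at most $kn$, and $d_k=\Omega(n)$, so \eqref{eq:rec} gives $E_k=O(\delta n)$. Since $t_i$ is non-decreasing,
\begin{equation}\label{eq:early}
E_i\le t_i=O(\delta n)\qquad\text{for all }i\le3\delta n .
\end{equation}

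\textbf{Step 2: the heavy job cannot complete early.} Suppose that $h<2\delta n$, and let $k=h+i$ with $1\le i\le W$, so that $k\le3\delta n$. At time $C_k$, the jobs numbered above $k$ are $W-i$ copies with elapsed time $1$, and $n-h-W$ light jobs whose elapsed times sum to $O(\delta n)$, by \eqref{eq:early}. Hence $\Delta_k\ge(W-i)(1-O(\delta))n$. By \eqref{eq:mu}, $n\mu_k\ge\frac{2\kappa}{R-2}-O(\delta)$. Summing over $i$, the left side of \eqref{eq:budget} is at least
\[
\Big(\frac{R\kappa}{2(R-2)}-O(\delta)\Big)W^2=\big(\kappa+\theta-O(\delta)\big)W^2 ,
\]
where we used \eqref{eq:kappa} and $R<4$. Since $\theta'<\theta$, this contradicts \eqref{eq:budget} for small $\delta$. So $h\ge2\delta n$.

\textbf{Step 3: the heavy job stays low.} Fix $k\in(\delta n,2\delta n]$ satisfying \eqref{eq:good}, and let $x$ be the height of the heavy job at time $T=C_k$. All copies are numbered above $k$. Counting only the pairs made of a copy and a light job,
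\[
\Delta_k\ge W\sum_{j>k}\big|x-e_j(T)\big|\ge W\big((n-k)x-E_k\big).
\]
Thus $(n-k)x\le E_k+O(W/\delta)=E_k+O(\delta^2n)$. By \eqref{eq:early}, $x=O(\delta)$, and therefore
\begin{equation}\label{eq:late}
t_k=k+E_k\ge\delta n+nx-O(\delta^2n).
\end{equation}

\textbf{Step 4: the run on $I_\rho$.} Let $\rho=x+\delta^2$, which is below $1$ for small $\delta$. The runs on $I_\rho$ and on $I_1$ agree up to time $T$. So on $I_\rho$ the heavy job is unfinished at time $T\ge t_k$, with height $x$, and fewer than $k$ light jobs complete before $T$.

We apply Lemma~\ref{lem:cert} to the $n'=n-W$ light jobs of this run, and mark the corresponding quantities with a prime. We have $C'_i\ge t'_i$ for all $i$. For $i\ge k$ we have $C'_i\ge T$, so the heavy job has received at least $Wx$ by then, and $C'_i\ge t'_i+Wx$. Let
\[
\Lambda=Wt_k+(n'-k+1)Wx .
\]
Its first term is cost accrued by the heavy job, and its second term is delay that this job causes to the light jobs. The cost of the run is at least $\sum_it'_i+\Lambda$, and likewise
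\[
F(C'_i)\ge\sum_j\min(t'_j,t'_i)+\Lambda\qquad\text{for }i\ge k .
\]
The terms of \eqref{eq:phiw} that involve the heavy job sum to at most $W^2\rho+Wn'\rho=Wn\rho$. By Lemma~\ref{lem:inv}, we get $z'_i\ge-RWn\rho$ for all $i$, and $z'_i\ge\Lambda-RWn\rho$ for $i\ge k$.

By \eqref{eq:mu}, both $\sum_i\mu'_i$ and $\sum_{i\ge k}\mu'_i$ equal $\kappa-1+O(\delta)$. Both $\Lambda$ and $Wn\rho$ are $O(\delta Wn)$. So \eqref{eq:cert} shows that the cost is at least
\[
\frac{c\,n'^2}2+\kappa\Lambda-R(\kappa-1)Wn\rho-O(\delta^2Wn).
\]
By \eqref{eq:late}, $\Lambda\ge2Wn\rho+\delta Wn-O(\delta^2Wn)$. Also $2\kappa-R(\kappa-1)=c$, and the optimum of $I_\rho$ is $\frac{n'(n'+1)}2+Wn\rho$. The cost on $I_\rho$ is therefore at least
\[
c\,\OPT+\kappa\,\delta Wn-O(\delta^2Wn).
\]
By assumption it is at most $c\,\OPT+O(W^2)=c\,\OPT+O(\delta^3Wn)$. For small $\delta$, this is a contradiction.
\end{proof}

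\end{document}
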